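# Second Moments Suffice: A Short Proof of the Cosine Approximation for Asymmetric Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-based attacks estimate the normal of a decision boundary from the labels of random queries. For settings where one label is more expensive than the other, Salmani, Abdollahpoorrostam and Moosavi-Dezfooli introduced the estimator AGREST. Their main theorem approximates its expected cosine with the true gradient by a single-query quantity, with relative error $O(d^{-z})$ in dimension $d$ for every $0<z<1/8$. The original proof combines Lévy's lemma, a Chernoff bound, a union bound, the divergence theorem and Stirling's formula. We give a half-page proof that uses none of these. It writes the error as the expectation of a product and applies Cauchy–Schwarz. In a separate result, we determine exactly the sample sizes for which the theorem holds.

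## 1 Introduction

Decision-based attacks [1] search for adversarial examples while seeing only the labels that a classifier returns. Many of them, including HopSkipJumpAttack (HSJA) [2], estimate the gradient at a boundary point by a signed average of random directions. About half of these queries land in the source class, which is costly when that class triggers moderation [3].

Salmani et al. [4] address this cost with *Asymmetric Gradient Estimation* (AGREST), which moves the sampling sphere toward the cheaper side and reweights the answers. Its quality is measured by the expected cosine $\mu$ between the estimate and the gradient. Its parameters, however, are tuned on a simpler objective $J$. The main theorem of their analysis [4, Thm. 2] justifies this substitution.

Related cosine formulas (see App. A) assume orthogonal directions or are given as approximations. AGREST uses independent directions, so the length of the estimate is random. The proof in [4] controls this length by showing that, with very high probability, all pairs of directions are nearly orthogonal at once. This takes five lemmas and suggests the following question.

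> **Q:** Can $\mu$ be compared with $J$ directly, without tail bounds or exceptional events?

We show that it can. The estimate lies in the span of the sampled directions, and this span is uniformly oriented whatever the classifier answers. As a result, the root mean square of the cosine is $O(J)$, and a crude second-moment bound on the length is enough.

Our contributions are the following:

- We give a short, self-contained proof of [4, Thm. 2] for all of its parameter values, with an explicit constant (Theorem 1).
- We improve the error to $O(1/n+n/d)$ for $n$ queries and find the exact range of $n$ in which the theorem is true (Theorem 2). The short proof does not depend on this refinement.

## 2 Problem statement

**The estimator.** Let $\mathbf x^\star\in\mathbb R^d$, $d\ge2$, be the source image. Let $\mathbf x_t$ be a point of the decision boundary, and let $\mathbf g$ be the unit gradient of the classification margin there. The angle between $\mathbf g$ and $\mathbf x_t-\mathbf x^\star$ is $\alpha_t<\pi/2$.

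AGREST moves $\mathbf x_t$ a distance $\omega_t$ away from $\mathbf x^\star$, to a point $\mathbf x_t'$. It then queries $\mathbf x_t'+\delta\mathbf u_i$, where $\mathbf u_1,\dots,\mathbf u_n$ are independent and uniform on $\mathbb S^{d-1}$. Put
$$X_i=\langle\mathbf g,\mathbf u_i\rangle,\qquad s=\omega_t\cos\alpha_t/\delta .$$
We use the same hypothesis as [4].

**Assumption 1 (Local Linearity).** Query $i$ is low-cost if $X_i>-s$, and high-cost otherwise.

**General formulation.** Fix $\frac12\le q,\beta<1$. Choose $\omega_t$ so that a query is low-cost with probability $q$; this is $\omega_t=p_t^{-1}(q)$ in the notation of [4]. Since $q\ge\frac12$, we have $s\ge0$. The weights and the estimate, up to a factor $1/n$, are
$$w_i=\mathbf 1\{X_i>-s\}-\beta,\qquad \mathbf V=\sum_{i=1}^n w_i\mathbf u_i .$$
Let $C=\cos(\mathbf g,\mathbf V)$, with $C=0$ if $\mathbf V=0$. Let $m=\mathbb E[w_1X_1]$ and $\sigma=(\mathbb E w_1^2)^{1/2}$. Both $|w_i|$ and $\sigma$ lie in $[1-\beta,1]$. The two quantities to compare are
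$$\mu=\mathbb E\,C\qquad\text{and}\qquad J=\frac{\sqrt n\,m}{\sigma}.$$

We write $|\cdot|$ for Euclidean length and $\|Y\|=(\mathbb EY^2)^{1/2}$ for the $L^2$ norm of a random variable. Symmetry gives $\|\langle\mathbf e,\mathbf u_i\rangle\|=1/\sqrt d$ for every fixed unit vector $\mathbf e$. Implicit constants may depend on $q$ and $\beta$.

## 3 Proposed method

### 3.1 The cosine approximation

**How can we avoid dividing by a random length?** Consider the normalized length $R=|\mathbf V|/(\sigma\sqrt n)$. The product $CR=\langle\mathbf g,\mathbf V\rangle/(\sigma\sqrt n)$ has mean exactly $J$. Therefore
$$\mu-J=\mathbb E\,[\,C\,(1-R)\,].\tag{1}$$
To obtain a relative error from (1), we need $\|C\|=O(J)$. The following lemma provides this.

**Lemma 1 (Scale of the Cosine).** *Under Assumption 1,*
$$\|C\|\le\sqrt{\frac nd}\qquad\text{and}\qquad J\ge\frac{1-q}{2\sigma}\sqrt{\frac nd}.$$

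It remains to bound $\|1-R\|$, and the triangle inequality suffices.

**Theorem 1 (Expected Cosine Similarity Approximation).** *Under Assumption 1, for all $\frac12\le q,\beta<1$, $n\ge1$ and $d\ge2$,*
$$\left|\frac\mu J-1\right|\le\frac{2}{(1-q)(1-\beta)}\left(\frac1{\sqrt n}+\frac n{\sqrt d}\right).$$
*In particular, for every $0<z<\frac18$ and $n=\Theta(d^{3z})$,*
$$\left|\frac\mu J-1\right|=O(d^{-z}).\tag{2}$$

Equation (2) is Theorem 2 of [4]. The statement there says that $n$ and $d$ tend to infinity, and the first line of its proof specifies $n=d^{3z}$. Some relation between $n$ and $d$ is necessary: for $n=d^2$, Lemma 1 gives $J\to\infty$, while $|\mu|\le1$.

### 3.2 The range of sample sizes

**How many queries can the approximation accommodate?** The next result shows that (2) extends well beyond $n=d^{3z}$, and identifies where it stops.

**Theorem 2 (Exact Range).** *Under Assumption 1, the following statements hold.*

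1. *For all $n\ge1$ and $d\ge2$, we have $|\mu/J-1|=O(1/n+n/d)$.*
2. *Fix $0<z<\frac12$ and let $n=n(d)\to\infty$. Then (2) holds for every choice of $\frac12\le q,\beta<1$ if and only if $n=\Omega(d^z)$ and $n=O(d^{1-z})$.*

The proofs are in App. B. For completeness, App. C gives short derivations of the search cost and the optimal parameters in [4].

## 4 Comparison to the original proof

The table shows what replaces each step of the original argument. Numbering and comparisons refer to the June 2025 arXiv version of [4].

| Task | Proof in [4] | Proof of Theorem 1 |
|---|---|---|
| Control $\langle\mathbf u_i,\mathbf u_j\rangle$ | Lévy's lemma (Lem. 2) and a union bound over all pairs | Its second moment is $1/d$ |
| Control $\sum_i w_i^2$ | Chernoff bound (Lem. 3) | Variances add |
| Handle the random denominator | Conditioning on a good event, with separate upper and lower bounds (Lem. 5) | Identity (1), Cauchy–Schwarz, and projection onto the span |
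| Bound $J$ from below | Divergence theorem, Lévy's lemma and Stirling's formula (Lems. 4, 6) | Comparison with the mean absolute value of one coordinate |

## 5 Conclusion and outlook

The approximation behind AGREST follows from an exact identity and second moments. The same method shows that the error is $O(d^{-z})$ for sample sizes between $d^z$ and $d^{1-z}$, and in general for no others. Like the original theorem, our results assume a locally linear boundary and fixed $q$ and $\beta$. The bound $\|C\|\le\sqrt{n/d}$ holds for arbitrary weights, so it may also be useful for curved boundaries or for weights estimated from the queries.

## A Related work

**Cosine similarity in decision-based attacks.** AGREST, the objective $J$ and the estimate (2) are due to [4], and the underlying sign estimator is that of HSJA [2]. QEBA [5, Thm. 1] and Ma et al. [6, Thm. 3.2] analyze the expected cosine for orthogonal directions with weights $\pm1$, where the length of the estimate is deterministic. PopSkipJump [7, Sec. 3.4] uses an approximation for independent Gaussian directions that corresponds to $\mu\approx J/\sqrt{1+J^2}$. The same expression appears in the last step of our proof of Theorem 2.

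**Random subspaces.** The first inequality of Lemma 1 is known in zeroth-order optimization. Meier et al. [8, Prop. 1] observe that the projection of the gradient has the largest cosine among vectors in the span of the queries. Cheng et al. [9, Prop. 2 and Ex. 1] use this together with the value $n/d$ for its mean squared cosine. We include the short argument below. The polar decomposition of a Gaussian vector, the delta method and the variance count for a sum over pairs are textbook tools. Our contribution is to combine the subspace bound with (1), which removes the need for concentration inequalities.

## B Proofs

### Proof of Lemma 1

Let $P$ be the orthogonal projection onto the span of $\mathbf u_1,\dots,\mathbf u_n$. Since $\mathbf V$ lies in this span, $|C|\le|P\mathbf g|$. By rotation invariance, $\mathbb E|P\mathbf e|^2$ is the same for all unit vectors $\mathbf e$. Averaging over an orthonormal basis gives
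$$\mathbb EC^2\le\mathbb E|P\mathbf g|^2=\frac{\mathbb E\operatorname{tr}P}{d}\le\frac nd .$$

Next, $X=X_1$ is symmetric, $s\ge0$ and $\mathbb P(X\ge s)=1-q$. Hence
$$m=\mathbb E[X\mathbf 1\{X>-s\}]=(1-q)\,\mathbb E[X\mid X\ge s]\ge(1-q)\,\mathbb E[X\mid X\ge0]=(1-q)\,\mathbb E|X|.$$
A standard Gaussian vector $\mathbf G$ has a uniform direction independent of its length, so
$$\tfrac12<\sqrt{2/\pi}=\mathbb E|\langle\mathbf g,\mathbf G\rangle|=\mathbb E|\mathbf G|\cdot\mathbb E|X|\le\sqrt d\;\mathbb E|X|.$$
Thus $m\ge(1-q)/(2\sqrt d)$, which is the bound on $J$. ∎

### Proof of Theorem 1

Expand the squared length:
$$|\mathbf V|^2-n\sigma^2=\sum_i(w_i^2-\sigma^2)+\sum_{i\ne j}w_iw_j\langle\mathbf u_i,\mathbf u_j\rangle .$$
The first sum has independent centered terms bounded by $1$, so its $L^2$ norm is at most $\sqrt n$. The second has fewer than $n^2$ terms, each of $L^2$ norm at most $1/\sqrt d$. Since $R\ge0$,
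$$\|1-R\|\le\|1-R^2\|\le\frac1{\sigma^2}\left(\frac1{\sqrt n}+\frac n{\sqrt d}\right).$$
By (1), Cauchy–Schwarz and Lemma 1,
$$\left|\frac\mu J-1\right|\le\frac{\|C\|}{J}\,\|1-R\|\le\frac{2}{(1-q)\,\sigma}\left(\frac1{\sqrt n}+\frac n{\sqrt d}\right).$$
As $\sigma\ge1-\beta$, this proves the first claim. For $n=\Theta(d^{3z})$, the bracket is $O(d^{-3z/2}+d^{3z-1/2})$, which is $O(d^{-z})$ because $z<\frac18$. ∎

### Proof of Theorem 2

We repeat the argument with the empirical normalization. Put
$$Q=\Big(\sum_iw_i^2\Big)^{1/2},\qquad \rho=\frac{|\mathbf V|}{Q},\qquad W=\sum_{i\ne j}w_iw_j\langle\mathbf u_i,\mathbf u_j\rangle .$$
Then $Q^2\ge(1-\beta)^2n$ and $\rho^2=1+W/Q^2$. For any number $r\ge1$ we have $|\rho-r|\le|\rho^2-r^2|/r$. Cauchy–Schwarz and Lemma 1 therefore give
$$\left|\frac\mu J-\frac{\mathbb E[C\rho]}{rJ}\right|=O\!\left(\frac{\|\rho^2-r^2\|}{r^2}\right).\tag{3}$$

**The main term.** Let $\hat q$ be the fraction of low-cost queries, and define
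$$D(x)=(1-\beta)^2x+\beta^2(1-x),\qquad L(x)=\frac{(1-\beta)x}{q}+\frac{\beta(1-x)}{1-q},\qquad h=\frac{\sigma L}{\sqrt D}.$$
The mean of $X_i$ is $m/q$ given a low-cost label, and $-m/(1-q)$ given a high-cost label. Given all the labels, $Q^2$ equals $nD(\hat q)$ and $\langle\mathbf g,\mathbf V\rangle$ has mean $nmL(\hat q)$. Since $C\rho=\langle\mathbf g,\mathbf V\rangle/Q$, it follows that $\mathbb E[C\rho]=J\,\mathbb Eh(\hat q)$.

The function $h$ is smooth on $[0,1]$, depends only on $q$ and $\beta$, and satisfies $h(q)=1$. The variable $\hat q$ has mean $q$, variance $q(1-q)/n$ and fourth central moment $O(n^{-2})$. Taylor's theorem yields
$$\frac{\mathbb E[C\rho]}J=1+\frac{h''(q)\,q(1-q)}{2n}+O(n^{-3/2}).\tag{4}$$

**The cross terms.** Write $\mathbf u_i=X_i\mathbf g+\mathbf y_i$ with $\mathbf y_i\perp\mathbf g$. Then $W=W_1+W_2$, where
$$W_1=\sum_{i\ne j}w_iw_jX_iX_j,\qquad W_2=2\sum_{i<j}w_iw_j\langle\mathbf y_i,\mathbf y_j\rangle .$$
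Each term of $W_1$ has $L^2$ norm at most $1/d$. Changing the sign of one $\mathbf y_i$ preserves the joint law and all the weights, so the terms of $W_2$ are orthogonal in $L^2$. Moreover, $\mathbb E\langle\mathbf y_i,\mathbf y_j\rangle^2=\mathbb E\langle\mathbf y_i,\mathbf u_j\rangle^2\le1/d$. Hence
$$\|W_1\|\le n^2/d,\qquad\|W_2\|\le n\sqrt{2/d}.\tag{5}$$

**Sufficiency.** Taking $r=1$ in (3) and using (4) and (5), we obtain
$$\frac\mu J-1=\frac{h''(q)\,q(1-q)}{2n}+O\!\left(n^{-3/2}+\frac1{\sqrt d}+\frac nd\right).\tag{6}$$
Since $2/\sqrt d\le1/n+n/d$, this proves statement 1 and the "if" part of statement 2.

**Too few queries.** Suppose that $n/d^z\to0$ along a subsequence, and take $\beta=q>\frac12$. Then $h=\sqrt D/\sigma$ with $D$ affine and nonconstant, so $h''(q)<0$. Because $n\to\infty$ and $n=o(\sqrt d)$, the error term in (6) is $o(1/n)$. Thus $|\mu/J-1|=\Theta(1/n)$, and (2) fails.

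**Too many queries.** Suppose that $n/d^{1-z}\to\infty$ along a subsequence, so that $n/\sqrt d\to\infty$. The sum $W_1$ has mean $n(n-1)m^2$. Its variance is $O(n^3/d^2)$, because only $O(n^3)$ pairs of its terms share an index. Together with (5) and $m^2=\Omega(1/d)$, this shows that $W/(n^2m^2)\to1$ in $L^2$.

The factor $n\sigma^2/Q^2=\sigma^2/D(\hat q)$ is bounded and also tends to $1$ in $L^2$. Therefore
$$\frac{\rho^2-1}{J^2}=\frac{W}{n^2m^2}\cdot\frac{n\sigma^2}{Q^2}\longrightarrow1\quad\text{in }L^2 .$$
Now take $r=\sqrt{1+J^2}$ in (3). With (4), this gives
$$\frac\mu J=\frac1r+O\!\left(\frac1n\right)+o\!\left(\frac{J^2}{r^2}\right).$$
We have $1-1/r\ge J^2/(2r^2)$. By Lemma 1, $J^2/r^2=\Omega(\min\{1,n/d\})$, so $1/n=o(J^2/r^2)$. Hence $1-\mu/J=\Omega(\min\{1,n/d\})$, and (2) fails again. ∎

## C Search cost and optimal parameters

Nothing above depends on this appendix.

**Cost of Asymmetric Search [4, Thm. 1].** Let $0<\tau<1$ and $c^\star\ge1$, and let the boundary position $\theta$ be uniform on $[0,1)$. A query at an integer $b$ is high-cost, with cost $c^\star$, if $b\tau\ge\theta$. Otherwise it is low-cost, with cost $1$. The search starts from $[0,N]$, where $N=\lceil1/\tau\rceil$. While its interval has length $\ell>1$, it queries at distance $\lceil\ell/(c^\star+1)\rceil$ from the left end and keeps the part containing $\theta/\tau$.

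Given the past, each query is high-cost with probability $p\ge1/(c^\star+1)$, so $1-p\le c^\star p$. Summing over queries, the expected total cost is at most $2c^\star\,\mathbb EH$, where $H$ is the number of high-cost queries.

A high-cost query replaces $\ell$ by less than $\ell/(c^\star+1)+1$. After $k$ such queries, we therefore have $\ell<N(c^\star+1)^{-k}+2$. For $k=\lceil\log_{c^\star+1}N\rceil$ this gives $\ell\le2$, and at most one query remains. The expected cost is thus at most
$$2c^\star\big(\lceil\log_{c^\star+1}N\rceil+1\big)=O\big(c^\star\lceil\log_{c^\star+1}(1/\tau)\rceil\big).$$
This is the bound of [4], with the logarithm rounded up as in the proof given there.

**Optimal AGREST parameters [4, Thm. 3].** The problem is to maximize $J$ subject to $n(c^\star-(c^\star-1)q)\le c_t$, with $n$ treated as real. We follow [4], replacing the divergence theorem by a one-dimensional integral. The density of $X_1$ is proportional to $(1-x^2)^{(d-3)/2}$, so
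$$m=\mathbb E[X_1\mathbf 1\{X_1\ge s\}]\propto(1-s^2)^{(d-1)/2},\qquad\sigma^2=q(1-q)+(\beta-q)^2 .$$
The optimum therefore has $\beta=q$ and $n=c_t/(c^\star-(c^\star-1)q)$. The remaining parameter $s$ maximizes
$$J^2\propto\frac{(1-s^2)^{d-1}}{q(1-q)\,(c^\star-(c^\star-1)q)},\qquad q=\mathbb P(X_1>-s),$$
which is the objective $\widehat J_t$ of [4].
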